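# HYPERBOLIC DECAY AND PAST–FUTURE INFORMATION IN NON-GAUSSIAN TIME SERIES

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Gaussian time series, the logarithm of the standardized generalized variance is twice the information which the past carries about the next $n$ observations. This paper determines how much of that information is forced by the autocovariances when the series need not be Gaussian or linear. The series considered are strictly stationary, with a spectral density and a finite differential entropy rate.

The infimum of the information, given the spectral density and a lower bound on the entropy rate, is identified for every $n$ with an extremal problem for Gaussian series of smaller spectral density. A spectral density is compatible with finite information between the whole past and future if and only if it is a countable sum of spectral densities with bounded standardized generalized variance. An equivalent condition is given in terms of logarithmic capacity.

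Every antipersistent series in this class, with memory parameter $d$, has information at least $\frac12d^2\log n-O(1)$, and the constant is sharp. In contrast, the autocovariances of a strongly persistent fractional ARMA process or fractional Gaussian noise can be reproduced exactly with arbitrarily small information.

## 1. INTRODUCTION

In this paper a time series $Z_t$, $t\in\mathbb Z$, is a real strictly stationary sequence with mean zero, finite variance and a spectral density $f=f_Z$. We normalize so that $\gamma_Z(k)=\int e^{ik\lambda}f\,dm$, where $dm=d\lambda/(2\pi)$ on the circle. Thus a spectral density is any even, nonnegative, integrable function. Relations between functions are understood almost everywhere.

Write $\Gamma_f(n)$ for the covariance matrix of $Z_{1:n}=(Z_1,\dots,Z_n)'$. When $\log f$ is integrable, the innovation variance and the standardized generalized variance are
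$$\sigma_f^2=\exp\int\log f\,dm,\qquad g_f(n)=\sigma_f^{-2n}\det\Gamma_f(n).$$

McLeod (1998) studied the hyperbolic decay law
$$\gamma_Z(k)\sim c_\gamma k^{2d-1},\qquad 0<|d|<\tfrac12,\quad c_\gamma d>0. \tag{1}$$
The series is *strongly persistent* if $d>0$. It is *antipersistent* if $d<0$ and $\sum_{k\in\mathbb Z}\gamma_Z(k)=0$. The last condition, implicit in McLeod's paper, says that $f(0)=0$. The standard examples are the fractional ARMA (FARMA) process and fractional Gaussian noise (FGN).

McLeod's main conclusion was that $g_f(n)\to\infty$ for both signs of $d$. He read this as a kind of long-range dependence common to a series and its dual, whose spectral density is $1/f$. He closed by citing the nonlinear Markov examples of Yakowitz and Heyde (1997), which suggest that (1) need not reflect any long memory in the process itself. This leaves a basic question. How much memory does an autocovariance function force on a series?

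Information gives the question a precise meaning. Let $h$ denote differential entropy and call $Z_t$ *nondegenerate* if its entropy rate $h_Z=\lim h(Z_{1:n})/n$ is greater than $-\infty$. Then $h_k=h(Z_0\mid Z_{-1},\dots,Z_{-k})$ decreases to $h_Z$, and the mutual information between the past and the next $n$ observations is
$$I_Z(n)=I(Z_{\le0};Z_{1:n})=h(Z_{1:n})-nh_Z=\sum_{k=0}^{n-1}(h_k-h_Z). \tag{2}$$
It increases to $I_Z(\infty)=I(Z_{\le0};Z_{>0})$. The term $h_k-h_Z$ is the excess logarithmic loss of the best forecast density based on $k$ observations. Standard properties of information may be found in Pinsker (1964).

A nondegenerate series has integrable $\log f$. Its departure from normality per observation is
$$\Delta_Z=\tfrac12\log(2\pi e\,\sigma_f^2)-h_Z\in[0,\infty).$$
For a Gaussian series $\Delta_Z=0$ and $I_Z(n)=\frac12\log g_f(n)$.

The sharp form of the strong Szegő theorem (Golinskii and Ibragimov, 1971; Simon, 2005) states that if $V$ is real and both $V$ and $f=e^V$ are integrable, then
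$$\lim_{n\to\infty}\log g_f(n)=\mathcal E(V):=\sum_{k\ge1}k|\hat V(k)|^2, \tag{3}$$
whether or not the sum is finite. This decides which Gaussian series have finite information (Ibragimov and Rozanov, 1978). For regular long-memory models, Inoue (2008) obtained finer results on the partial autocorrelations. Li (2006), Ding and Xiang (2016) and Feutrill and Roughan (2021) discuss infinite information as a criterion for long memory. The spectral criteria known to us in this literature all rest on the Gaussian formula.

For general series the quantity to be found is
$$M_f(n,\Delta)=\inf\{I_Z(n): Z\text{ nondegenerate},\ f_Z=f,\ \Delta_Z\le\Delta\},\qquad 1\le n\le\infty. \tag{4}$$
Theorem 2 evaluates it for finite $n$ and every $f$ with integrable logarithm. Theorem 3 treats $n=\infty$ and characterizes the spectral densities of nondegenerate series with finite information. Theorems 5 and 6 apply these results to hyperbolic decay, where the two signs of $d$ give opposite answers.

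## 2. GAUSSIAN MINORANTS

Two known facts are needed. The first is that if $X_j\to X$ in law with bounded second moments, then
$$\limsup_j h(X_j)\le h(X). \tag{5}$$
Indeed $h(X)=c+E|X|-D(X\|\nu)$, where $\nu$ is the probability law with density $e^{-c-|x|}$, and the relative entropy $D$ is lower semicontinuous.

For the second, let $X$ be a random vector in $\mathbb R^N$ with finite entropy and second moment. Let $A_1,\dots,A_J$ be matrices with $N$ columns and full row rank. Each $h(A_jX)$ is finite, by subadditivity and the moment assumption. Put
$$\eta(A,K)=\tfrac12\log\det(2\pi e\,AKA'),$$
and let $\mathcal K$ be the set of positive definite $K$ with $\eta(\mathrm{Id},K)=h(X)$. Then, for all $c_j\ge0$,
$$\inf_{K\in\mathcal K}\sum_jc_j\,\eta(A_j,K)\le\sum_jc_j\,h(A_jX). \tag{6}$$
This is the entropy form (Carlen and Cordero-Erausquin, 2009) of Lieb's (1990) theorem on the Brascamp–Lieb inequality. It is contained in the case $k=1$ of Theorem 1 of Aras and Courtade (2022), which develops the Gaussian comparison of Zamir and Feder (1993).

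Like Aras and Courtade, we use the geometric mean $K\#L=K^{1/2}(K^{-1/2}LK^{-1/2})^{1/2}K^{1/2}$. It is symmetric in $K$ and $L$, commutes with orthogonal conjugation and has determinant $(\det K\det L)^{1/2}$. It also satisfies $A(K\#L)A'\le(AKA')\#(ALA')$ (Ando, 1979). So $\mathcal K$ is closed under $\#$, and
$$\eta(A,K\#L)\le\tfrac12\{\eta(A,K)+\eta(A,L)\}. \tag{7}$$

**Lemma 1.** *For every $\delta>0$ there is a $K\in\mathcal K$ with $\eta(A_j,K)<h(A_jX)+\delta$ for all $j$.*

**Proof.** Let $C$ be the set of $y\in\mathbb R^J$ for which some $K\in\mathcal K$ has $\eta(A_j,K)<y_j$ for all $j$. This set is open and, by (7), closed under midpoints. Hence it is convex.

Suppose that the point with coordinates $h(A_jX)+\delta$ is not in $C$. It can then be separated from $C$ by a vector $c\ne0$, and $c\ge0$ because $C$ is closed under increase of coordinates. So $\sum c_j\eta(A_j,K)\ge\sum c_j\{h(A_jX)+\delta\}$ throughout $\mathcal K$, contrary to (6). ◇

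The next theorem shows that one stationary Gaussian series serves for all linear statistics and all sample sizes at once.

**Theorem 1.** *For every nondegenerate series $Z_t$ there is a Gaussian series $G_t$ with $f_G\le f_Z$ and $h_G=h_Z$ such that*
$$h(AG_{1:n})\le h(AZ_{1:n}) \tag{8}$$
*for every $n$ and every matrix $A$ with $n$ columns and full row rank. In particular,*
$$\int\log(f_Z/f_G)\,dm=2\Delta_Z,\qquad \tfrac12\log g_{f_G}(n)\le I_Z(n)\quad\text{for all }n. \tag{9}$$

**Proof.** List the rational matrices of full row rank as $A_1=(1),A_2,\dots$, where $A_j$ has $n_j$ columns. Let $N=2^r$ and $X=Z_{1:N}$. For $j\le N$ with $n_j\le N$, and for $0\le t<N$, let $A_{j,t}$ be the map which applies $A_j$ to coordinates $t+1,\dots,t+n_j$, taken modulo $N$. Apply Lemma 1 to these maps with $\delta=1/N$ and call the resulting matrix $K_0$.

Let $T$ be the cyclic shift of $\mathbb R^N$ and define
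$$K_i=K_{i-1}\#\bigl(T^{N/2^i}K_{i-1}T^{-N/2^i}\bigr),\qquad i=1,\dots,r.$$
By induction and the symmetry of $\#$, $K_i$ commutes with $T^{N/2^i}$. So $K=K_r$ is a circulant member of $\mathcal K$.

The sum $\sum_t\eta(A_{j,t},\cdot)$ is invariant under conjugation by $T$, so by (7) it does not increase at any step. At $K$ all its terms are equal. Therefore
$$\eta(A_{j,0},K)\le\frac1N\sum_th(A_{j,t}X)+\frac1N\le h(A_jZ_{1:n_j})+\frac{C_j}N, \tag{10}$$
with $C_j$ independent of $N$. The last step uses stationarity for the windows which do not wrap around. Fewer than $n_j$ windows do wrap. Each has covariance at most $n_j\gamma_Z(0)\mathrm{Id}$, which bounds its term above.

Write $K_{st}=\int e^{i(s-t)\lambda}d\mu_N$. Here $\mu_N$ puts mass $\kappa_l/N$ at $2\pi l/N$, and the $\kappa_l$ are the eigenvalues of $K$. The case $j=1$ of (10) bounds the total masses. So a subsequence of the $\mu_N$ converges weakly to a symmetric measure $\mu$. Let $G_t$ be the stationary Gaussian sequence with spectral measure $\mu$.

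Put $v=e^{2h_Z}/(2\pi e)$. Since $h(X)\ge Nh_Z$, we have $(\det K)^{1/N}\ge v$. Let $P$ be a polynomial with $P(0)=1$ and no zeros in the closed unit disc. By the inequality of arithmetic and geometric means,
$$\int|P(e^{i\lambda})|^2d\mu_N\ge v\exp\Bigl\{\frac1N\sum_l\log|P(e^{2\pi il/N})|^2\Bigr\}\longrightarrow v.$$
Hence $\int|P|^2d\mu\ge v$. By continuity this remains true when zeros on the circle are allowed. It then holds for every $P$ with $P(0)=1$, because replacing a factor $1-z/z_0$, $|z_0|<1$, by $1-\bar z_0z$ decreases $|P|$ on the circle. Thus all finite prediction variances of $G_t$ are at least $v$. Its covariance matrices are therefore nonsingular, and $h_G\ge h_Z$.

Passing to the limit in (10) gives (8) for rational $A$. The left side of (8) is continuous in $A$ and the right side is upper semicontinuous by (5), so (8) holds for real $A$.

Taking $A=\mathrm{Id}$ gives $h_G\le h_Z$. Taking $A$ to be a row vector gives $\operatorname{var}(AG_{1:n})\le\operatorname{var}(AZ_{1:n})$, since the normal law maximizes entropy for given variance. So $\gamma_Z-\gamma_G$ is nonnegative definite, and Herglotz's theorem shows that $\mu$ has a density $f_G\le f_Z$. Eq. (9) follows from $h_G=h_Z$ and (2). ◇

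For the converse we use *sparse noise* with parameter $p$. This is an independent sequence taking each of the values $\pm p^{-1/2}$ with probability $p/2$ and the value zero otherwise. Its variance is one, while the Shannon entropy of each term tends to zero with $p$.

**Theorem 2.** *Let $f$ be a spectral density with integrable logarithm, and let $0\le\Delta<\infty$ and $n<\infty$. Then*
$$M_f(n,\Delta)=\inf\Bigl\{\tfrac12\log g_u(n):\ u\text{ even},\ 0<u\le f,\ \int\log(f/u)\,dm\le2\Delta\Bigr\}. \tag{11}$$
*The infimum in (4) is unchanged if $Z_t$ is required to be a stationary function of an i.i.d. sequence.*

**Proof.** By (9) the left side is at least the right side.

Conversely, let $u$ be admissible and let $G_t$ be Gaussian with spectral density $u$. Put $Z_t=G_t+\sum_jb_j\xi_{t-j}$, where the $b_j$ are the Fourier coefficients of $(f-u)^{1/2}$ and $\xi_t$ is sparse noise independent of $G$. Then $f_Z=f$. Adding an independent vector cannot decrease entropy, so $h_Z\ge h_G$ and $\Delta_Z\le\Delta$.

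As $p\to0$, any fixed finite part of $\sum b_j\xi_{t-j}$ vanishes with probability tending to one. The variance of the remainder can be made small uniformly in $p$. So $Z_{1:n}\to G_{1:n}$ in probability, and (2) and (5) give $\limsup I_Z(n)\le I_G(n)=\frac12\log g_u(n)$. ◇

## 3. FINITE INFORMATION

The limit $n\to\infty$ cannot simply be taken in (11), because a second obstruction appears. To describe it, recall Douglas's formula for real $V$,
$$\mathcal E(V)=\frac12\iint\frac{|V(\lambda)-V(\omega)|^2}{|e^{i\lambda}-e^{i\omega}|^2}\,dm(\lambda)\,dm(\omega). \tag{12}$$
A real or complex function has *finite energy* if this integral is finite, or equivalently if $\sum_{k\in\mathbb Z}|k||\hat V(k)|^2<\infty$. By (12), a Lipschitz function of finitely many functions of finite energy has finite energy. This covers maxima, and products of bounded functions.

Let $\mathcal H$ be the space of real even functions of finite energy. Let $\mathcal S$ be the class of finite functions which are suprema of countably many bounded nonnegative members of $\mathcal H$. These members may be taken to increase.

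The class $\mathcal S$ is closed under products and convergent countable sums. It is closed under composition with any continuous nondecreasing $\varphi:[0,\infty)\to[0,\infty)$, because $\varphi$ is a countable supremum of bounded nonnegative Lipschitz functions. It also contains $e^V=\sup_ke^{\min(V,k)}$ for each $V\in\mathcal H$.

**Lemma 2.** *If a series $Z_t$, nondegenerate or not, has $I_Z(\infty)<\infty$, then $f_Z\in\mathcal S$.*

**Proof.** Realize $Z_t$ on sequence space, and put $\mathcal F_t=\sigma(Z_s:s\le t)$ and $\mathcal T=\bigcap_t\mathcal F_t$. We first show that
$$E\{E(Z_t\mid\mathcal F_0)^2\}\to0\quad\text{as }t\to\infty. \tag{13}$$
The argument is of a familiar kind; compare Bradley (1980).

If $\tau$ is $\mathcal T$-measurable and takes finitely many values, then $I(\tau;Z_{>-t})\le I_Z(\infty)$ for all $t$. The left side increases to the Shannon entropy of $\tau$. These entropies are therefore bounded, so $\mathcal T$ is purely atomic. The shift permutes the finitely many atoms of any given probability. Hence each atom $F$ is invariant under some power $r\ge1$ of the shift, and
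$$E(Z_01_F)=E\Bigl(1_F\,\frac1J\sum_{j=1}^JZ_{jr}\Bigr)\to0\quad\text{as }J\to\infty,$$
since $\gamma_Z(k)\to0$. So $E(Z_0\mid\mathcal T)=0$, and (13) follows by reverse martingale convergence.

Now write $f=f_Z$. Take independent copies $Z^{(j)}$ of $Z$ and independent standard Gaussian white noise $\varepsilon_t$, and put
$$Y_t^{(k)}=k^{-1/2}\sum_{j=1}^kZ_t^{(j)}+\varepsilon_t.$$
This series is nondegenerate and has spectral density $1+f$. Its past–future information is at most $kI_Z(\infty)$. We claim that $\Delta_{Y^{(k)}}\to0$, a version for entropy rates of the entropic central limit theorem (Barron, 1986).

Fix $n$. Let $R=Z_{1:n}-E(Z_{1:n}\mid\mathcal F_0)$ and $\Sigma_n=\operatorname{cov}(R)$. Let $\mathcal P$ be generated by the pasts of all the copies. Given $\mathcal P$, the corresponding vectors $R^{(j)}$ are independent and centred.

Apply the strong law to their conditional covariances and to $E(|R^{(j)}|^21_{\{|R^{(j)}|>L\}}\mid\mathcal P)$, $L=1,2,\dots$. This verifies the hypotheses of Lindeberg's theorem almost surely. So the conditional law $\nu_k$ of $k^{-1/2}\sum_{j\le k}R^{(j)}$ tends almost surely to $N(0,\Sigma_n)$.

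The densities $\rho_k$ of $\nu_k*N(0,\mathrm{Id})$ converge pointwise. They are less than one, so $-\rho_k\log\rho_k\ge0$. Since conditioning reduces entropy, Fatou's lemma gives
$$\liminf_k\,nh_{Y^{(k)}}\ge\liminf_k\,h(Y^{(k)}_{1:n}\mid\mathcal P)\ge\tfrac12\log\det\{2\pi e(\mathrm{Id}+\Sigma_n)\}.$$
The matrix $\Gamma_f(n)-\Sigma_n$ is nonnegative definite, and its trace is $o(n)$ by (13). By concavity of $\log\det$,
$$\log\det(\mathrm{Id}+\Sigma_n)\ge\log\det\Gamma_{1+f}(n)-\operatorname{tr}\{\Gamma_f(n)-\Sigma_n\}\ge n\log\sigma^2_{1+f}-o(n).$$
Letting $n\to\infty$ proves the claim.

Theorem 1 and (3), applied to $Y^{(k)}$, now give $U_k\in\mathcal H$ with $U_k\le\log(1+f)$ and $\int\{\log(1+f)-U_k\}\,dm\to0$. So $\log(1+f)=\sup_{j,k}\min(U_k^+,j)$ belongs to $\mathcal S$, and hence so does $f$. ◇

The next lemma shows that, for $f\in\mathcal S$, the gap between $f$ and a Gaussian minorant can be filled at almost no cost in information.

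**Lemma 3.** *Let $f\in\mathcal S$ be a spectral density, let $V\in\mathcal H$ satisfy $V\le\log f$, and let $\delta>0$. There is a nondegenerate series $Z_t$, which is a stationary function of an i.i.d. sequence, with*
$$f_Z=f,\qquad2\Delta_Z\le\int(\log f-V)\,dm,\qquad I_Z(\infty)\le\tfrac12\mathcal E(V)+2\delta.$$

**Proof.** Put $u=e^V$. The function $(f/u-1)^{1/2}$ is in $\mathcal S$, so it is the increasing limit of bounded nonnegative $r_k\in\mathcal H$. With $r_0=0$ and $c_k=k/(k+1)$, define
$$q_k=(c_kr_k^2-c_{k-1}r_{k-1}^2)^{1/2},\qquad k\ge1.$$
Since $c_k>c_{k-1}$, the map $(x,y)\mapsto(c_ky^2-c_{k-1}x^2)^{1/2}$ is Lipschitz on $0\le x\le y$. So $q_k$ is a bounded member of $\mathcal H$, and $f=u+u\sum_kq_k^2$.

Let $\psi=\exp\{(V+i\tilde V)/2\}$, where $\tilde V$ is the conjugate function. This is the outer function with $|\psi|^2=u$. The Fourier coefficients $b_k(j)$ of $\psi q_k$ are real. Define
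$$Z_t=G_t+\sum_{k\ge1}\sum_{s\in\mathbb Z}\xi_{k,s}\,b_k(t-s). \tag{14}$$
Here $G_t$ is Gaussian with spectral density $u$, the sequence $\xi_{k,\cdot}$ is sparse noise with a parameter $p_k$ to be chosen, and all these sequences are independent. The sum converges in mean square and $f_Z=f$. Also $h_Z\ge h_G$, which gives the bound on $\Delta_Z$.

We next estimate how much each pulse in (14) leaks across the time origin. Fix $n$ and write $\Gamma=\Gamma_u(n)$. If a real vector $x$ consists of $n$ consecutive Fourier coefficients of an integrable function $F$, the Cauchy–Schwarz inequality gives $(a'x)^2\le(a'\Gamma a)\int|F|^2u^{-1}dm$ for all $a$. Hence
$$x'\Gamma^{-1}x\le\int|F|^2u^{-1}\,dm. \tag{15}$$
Let $\Pi_-$ and $\Pi_+$ project onto Fourier indices $\le0$ and $>0$. Put $q_k^*=q_k\psi/\bar\psi=q_ke^{i\tilde V}$. This has finite energy because $\mathcal E(\tilde V)=\mathcal E(V)$ and $q_k$ is bounded.

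Note that $b_k(t-s)$ is the $t$th coefficient of $e^{is\lambda}\psi q_k=e^{is\lambda}\bar\psi q_k^*$. Since $\psi$ has no coefficients of negative index, for $t\le0$ it is also the $t$th coefficient of $\psi\,\Pi_-(e^{is\lambda}q_k)$. For $t>0$ it is the $t$th coefficient of $\bar\psi\,\Pi_+(e^{is\lambda}q_k^*)$.

Let $x_{k,s}$ be the vector of values $b_k(t-s)$, taken over $-n<t\le0$ when $s>0$ and over $0<t\le n$ when $s\le0$. By (15),
$$x_{k,s}'\Gamma^{-1}x_{k,s}\le\beta_{k,s}:=\begin{cases}\sum_{j\le-s}|\widehat{q_k}(j)|^2,&s>0,\\[2pt] \sum_{j>-s}|\widehat{q_k^*}(j)|^2,&s\le0.\end{cases} \tag{16}$$
These bounds do not depend on $n$, and $\sum_s\beta_{k,s}<\infty$ by finite energy.

Choose $L_k$ so that $\sum_{|s|>L_k}\beta_{k,s}<2^{-k}\delta$. Then choose $p_k$ so that the variables $\xi_{k,s}$, $|s|\le L_k$, have total Shannon entropy less than $2^{-k}\delta$. Divide the whole family $\xi$ into $\xi^-$, $\xi^0$ and $\xi^+$ according as $s<-L_k$, $|s|\le L_k$ or $s>L_k$. With $X=Z_{1-n:0}$ and $Y=Z_{1:n}$,
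$$I(X;Y)\le I(\xi^0;Y)+I(X;Y\mid\xi^0)\le\delta+I(X;Y\mid\xi^0).$$

Form $X^\circ$ from $X$ by deleting the terms in $\xi^+$, and $Y^\circ$ from $Y$ by deleting those in $\xi^-$. In doing so, use two independent copies of $G$, one for each vector. Then $X^\circ$ and $Y^\circ$ are independent given $\xi^0$. Mutual information is the least relative entropy from a product law, and relative entropy is jointly convex. So
$$I(X;Y\mid\xi^0)\le E\,D(P_{XY\mid\xi^0}\|P_{X^\circ Y^\circ\mid\xi^0})\le E\,D(P_{XY\mid\xi}\|P_{X^\circ Y^\circ\mid\xi}).$$
The last two laws are Gaussian, with covariances $\Gamma_u(2n)$ and $\Gamma\oplus\Gamma$. Their means differ by the deleted terms. As the $\xi_{k,s}$ are orthonormal, the last expectation equals
$$I(G_{1-n:0};G_{1:n})+\frac12\sum_k\sum_{|s|>L_k}x_{k,s}'\Gamma^{-1}x_{k,s}.$$
By (3) and (16) this is at most $\frac12\mathcal E(V)+\frac12\delta$. Let $n\to\infty$. ◇

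The resulting criterion can be expressed through capacity. For real functions, not necessarily even, put $\|w\|^2=\int w^2dm+\mathcal E(w)$. For an open set $O$, let $\operatorname{cap}(O)$ be the infimum of $\|w\|^2$ over all $w$ with $w\ge1$ on $O$. For other sets, take the infimum over open supersets. This is the logarithmic capacity, in the scale in which a short arc of length $\ell$ has capacity comparable to $1/\log(1/\ell)$.

An everywhere defined function is *quasi-continuous* if its restriction to the complement of an open set of arbitrarily small capacity is continuous. *Quasi lower semicontinuity* is defined in the same way, with the value $+\infty$ allowed. Capacity is countably subadditive. Every real $V$ of finite energy has a quasi-continuous version, and this version satisfies the strong-type inequality
$$\int_0^\infty t\operatorname{cap}\{|V|>t\}\,dt\le C\|V\|^2. \tag{17}$$
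See Fukushima, Oshima and Takeda (2011, §§2.1, 2.4) or Adams and Hedberg (1996, Chapters 6, 7). The equivalence of (c) and (d) below uses standard arguments from that theory.

**Theorem 3.** *For a spectral density $f$ the following are equivalent.*

*(a) Some nondegenerate series has $f_Z=f$ and $I_Z(\infty)<\infty$.*

*(b) $f=\sum_{k\ge1}f_k$, where each $f_k$ is a spectral density with integrable logarithm and $\sup_ng_{f_k}(n)<\infty$.*

*(c) $f\in\mathcal S$, and $\log f\ge V$ for some $V\in\mathcal H$.*

*(d) $f$ has a nonnegative quasi lower semicontinuous version for which*
$$\int_0^\infty t\operatorname{cap}\{f<e^{-t}\}\,dt<\infty. \tag{18}$$

*When these conditions hold, then for every $0\le\Delta<\infty$,*
$$M_f(\infty,\Delta)=\inf\Bigl\{\tfrac12\mathcal E(V):V\in\mathcal H,\ V\le\log f,\ \int(\log f-V)\,dm\le2\Delta\Bigr\}, \tag{19}$$
*with $\inf\emptyset=\infty$. Both (a) and (19) are unchanged if only stationary functions of i.i.d. sequences are admitted.*

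**Proof.** Lemma 2, Theorem 1 and (3) show that (a) implies (c) and that the left side of (19) is at least the right side. Lemma 3 gives the converse statements and the last sentence. By (3) and the closure properties of $\mathcal S$, (b) implies (c).

Assume (c). Then $fe^{-V}$ is in $\mathcal S$ and is at least one. So it is the increasing limit of bounded $w_k\in\mathcal H$ with $w_0=1$. With $c_k=k/(k+1)$,
$$f=\sum_{k\ge1}e^V(c_kw_k-c_{k-1}w_{k-1}).$$
Each bracket is in $\mathcal H$ and is at least $c_k-c_{k-1}>0$. So its logarithm is in $\mathcal H$, and (3) gives (b).

Also $\log f=\sup_{k\ge0}V_k$, where $V_k=V+\log w_k\in\mathcal H$. Take quasi-continuous versions of the $V_k$. By countable subadditivity, $\exp\sup_kV_k$ is quasi lower semicontinuous. It satisfies (18) by (17) applied to $V_0$. This proves (d).

Finally assume (d). Choose open sets $O_k$ and functions $0\le e_k\le1$ such that $f$ is lower semicontinuous off $O_k$, $e_k=1$ on $O_k$, and $\|e_k\|\le2^{-k}$. Then $e_k\to0$ almost everywhere. The function equal to $f$ off $O_k$ and to $+\infty$ on $O_k$ is lower semicontinuous. So it is the supremum of a sequence of nonnegative Lipschitz functions $\varphi_{k,j}$, and
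$$f=\sup_{k,j}(1-e_k)\varphi_{k,j}.$$
Each function on the right is bounded and has finite energy. Replacing it by its maximum with its reflection shows that $f\in\mathcal S$.

By (18), $\sum_{j\ge0}4^j\operatorname{cap}\{\log f<-2^j\}<\infty$. Choose $v_j\ge0$ with $v_j\ge1$ on $\{\log f<-2^j\}$ and $\sum4^j\|v_j\|^2<\infty$. Put $W=\sup_j2^{j+1}v_j$. Since $|\sup a_j-\sup b_j|^2\le\sum|a_j-b_j|^2$, eq. (12) gives $\|W\|^2\le\sum4^{j+1}\|v_j\|^2<\infty$. By construction $\log f\ge-1-W$. The maximum of $-1-W$ and its reflection is the minorant required in (c). ◇

Condition (18) restricts only the small values of $f$. Every strictly positive lower semicontinuous spectral density satisfies (d), whatever its poles.

Zeros, however, must be very weak. Suppose $f$ is continuous, is positive away from the origin, and equals $\exp\{-(\log1/|\lambda|)^\beta\}$ near it, with $\beta>0$. The capacity in (18) is of order $t^{-1/\beta}$, so finite information is possible for a nondegenerate series exactly when $\beta<\frac12$.

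The semicontinuity condition is also a real restriction. For $j\ge1$, let $O_j$ consist of $4^j$ equal arcs centred at the $4^j$th roots of unity, with $m(O_j)=2^{-j-1}$. Let $F$ be the complement of their union, so that $m(F)\ge\frac12$. If $q$ vanishes off $F$, then (12) gives $\mathcal E(q)\ge c\,2^j\int q^2dm$ for every $j$, with $c>0$. Hence $1_F\notin\mathcal S$ and $1+1_F\notin\mathcal S$. By Lemma 2, every series with spectral density $1+1_F$ has infinite information, although the right side of (11) is zero for all $n$ once $\Delta\ge\frac12\log2$.

## 4. HYPERBOLIC DECAY AND DUALITY

Let $S_n=Z_1+\dots+Z_n$. For independent observations, the entropy power inequality gives $h(S_n)\ge h_Z+\frac12\log n$. Johnson (2004) and Aras and Courtade (2022) obtained versions for dependent summands, under a condition on the score functions and for a maximizing coupling respectively. The following version needs neither.

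**Theorem 4.** *For every nondegenerate series, every $n\ge1$ and every $0\le a\le1$,*
$$I_Z(n)\ge a\{h_Z+\tfrac12\log n-h(S_n)\}-\tfrac12a^2(2+\log n). \tag{20}$$

**Proof.** Replacing $Z$ by the series $G$ of Theorem 1 cannot increase the left side or decrease the right side. So assume that $Z$ is Gaussian.

Let $\phi_j$ be its partial autocorrelations and put $t_j=\operatorname{artanh}|\phi_j|$. By the Durbin–Levinson recursion, the prediction error filter $\Phi_k$ of order $k$ has error variance $\sigma_k^2=\gamma_Z(0)\prod_{j\le k}(1-\phi_j^2)$ and satisfies $\Phi_k(1)=\prod_{j\le k}(1-\phi_j)$. Hence
$$I_Z(n)=\sum_{j\ge1}\min(j,n)\log\cosh t_j. \tag{21}$$
With $\tau=\sum_{j<n}t_j$ and $\Gamma=\Gamma_f(n)$, we also have
$$\mathbf 1'\Gamma^{-1}\mathbf 1=\sum_{k=0}^{n-1}\frac{\Phi_k(1)^2}{\sigma_k^2}=\frac1{\gamma_Z(0)}\sum_{k=0}^{n-1}\prod_{j\le k}\frac{1-\phi_j}{1+\phi_j}\le n\sigma_f^{-2}e^{2\tau}.$$
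Since $n^2\le(\mathbf 1'\Gamma\mathbf 1)(\mathbf 1'\Gamma^{-1}\mathbf 1)$, it follows that $\operatorname{var}(S_n)\ge n\sigma_f^2e^{-2\tau}$. So the expression in braces in (20) is at most $\tau$.

For $0\le x\le1$,
$$\sup_t(xt-\log\cosh t)=\sum_{l\ge1}\frac{x^{2l}}{2l(2l-1)}\le\frac{x^2}2+\frac{x^4}5,$$
because the coefficients with $l\ge2$ sum to $\log2-\frac12$. Taking $x=a/j$ gives
$$at_j\le j\log\cosh t_j+\frac{a^2}{2j}+\frac{a^2}{5j^3}.$$
Summing over $j<n$ and using (21) yields $a\tau\le I_Z(n)+\frac12a^2(2+\log n)$. ◇

When $I_Z(n)=0$, dividing (20) by $a$ and letting $a\to0$ recovers the classical inequality.

**Theorem 5.** *Let $Z_t$ be nondegenerate, with $\operatorname{var}(S_n)\le C\sigma_f^2n^{1+2d}$ for all $n$, where $-\frac12<d<0$. Then*
$$I_Z(n)\ge\tfrac12d^2\log n-|d|\bigl(\Delta_Z+\tfrac12\log C\bigr)-d^2. \tag{22}$$
*The hypothesis holds, for some $C$, for every nondegenerate antipersistent series satisfying (1). If $f$ is the spectral density of fractionally differenced white noise with this $d$, then for each fixed $\Delta\ge0$,*
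$$M_f(n,\Delta)=\tfrac12d^2\log n+O(1). \tag{23}$$

**Proof.** Since $h(S_n)\le\frac12\log\{2\pi e\operatorname{var}(S_n)\}$, the expression in braces in (20) is at least $|d|\log n-\Delta_Z-\frac12\log C$. Taking $a=|d|$ gives (22).

For an antipersistent series, $\sum\gamma_Z(k)=0$ and (1) give
$$\operatorname{var}(S_n)=-2\sum_{k\ge1}\min(k,n)\gamma_Z(k)=O(n^{1+2d}).$$

For Gaussian fractionally differenced white noise, $\phi_j=d/(j-d)$ (Hosking, 1981). So $\log\cosh t_j=d^2/(2j^2)+O(j^{-3})$, and (21) gives $I_Z(n)=\frac12d^2\log n+O(1)$. This is essentially the calculation in McLeod (1998, Theorem 2). Together with (22) it proves (23). ◇

By (2), every nondegenerate antipersistent series has $\limsup_k k(h_k-h_Z)\ge d^2/2$. The slow convergence which McLeod found for linear predictors therefore also holds, under logarithmic loss, for the best nonlinear forecasts.

Nondegeneracy cannot be omitted from Theorem 5. Fix $-\frac12<d<0$ and let $Y_t$ be a stationary Markov chain on the values $\pm j^{1+d}$, $j\ge2$. At level $j$ it stays put, except that with probability $1/j$ it is redrawn. A redraw selects a fair sign and a level $l$ with probability proportional to $l^{-3}$. The stationary probability of level $j$ is $cj^{-2}$.

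For $Z_t=Y_t-Y_{t-1}$, the independence of the signs across a redraw gives
$$\operatorname{var}(S_n)=2c\sum_{j\ge2}j^{2d}\{1-(1-1/j)^n\}=o(n).$$
Taking second differences,
$$\gamma_Z(k)=-c\sum_{j\ge2}j^{2d-2}(1-1/j)^{k-1}\sim-c\,k^{2d-1}\int_0^\infty x^{-2d}e^{-x}dx.$$
So this discrete-valued series is antipersistent. Yet $I_Z(\infty)$ is at most the Shannon entropy of $Y_0$, which is finite.

The strongly persistent case is quite different. The next theorem covers FARMA and FGN with $d>0$, for which the function $U$ is Lipschitz.

**Theorem 6.** *Let $f=|1-e^{i\lambda}|^{-2d}e^U$, where $0<d<\frac12$ and $U\in\mathcal H$ is bounded. Then*
$$M_f(\infty,\Delta)=\tfrac12d^2\log(1/\Delta)+O(1),\qquad0<\Delta\le\tfrac12. \tag{24}$$
*Moreover $M_f(\infty,\Delta)=0$ whenever $\Delta\ge\frac12\log(\sigma_f^2/\operatorname{ess\,inf}f)$.*

**Proof.** The function $|1-e^{i\lambda}|^{-2d}$ is the supremum of its truncations, which are Lipschitz. So $f\in\mathcal S$. Since $f$ is also bounded away from zero, (19) applies. The last assertion follows by taking $V$ equal to the constant $\log\operatorname{ess\,inf}f$.

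For (24), put $r=1-\Delta$. Let $P_r$ be the Poisson kernel, so that $0\le P_r\le2/\Delta$. Note that $\sum_{k\ge1}r^{2k}/k\le\log(1/\Delta)$. Every $V$ admissible in (19) satisfies
$$2\sum_{k\ge1}r^k\hat V(k)=\int(P_r-1)V\,dm\ge\int(P_r-1)\log f\,dm-4\ge2d\log\frac1\Delta-2\|U\|_\infty-4.$$
Expanding $\sum k\{\hat V(k)-dr^k/k\}^2\ge0$ now gives $\mathcal E(V)\ge d^2\log(1/\Delta)-O(1)$.

Conversely, take $V=U-2d\log|1-re^{i\lambda}|+d\log r$. We have $V\le\log f$ because $|1-re^{i\lambda}|^2\ge r|1-e^{i\lambda}|^2$. Also $\int(\log f-V)\,dm=d\log(1/r)\le2\Delta$. Since $\hat V(k)=\hat U(k)+dr^k/k$ for $k\ge1$,
$$\mathcal E(V)\le\mathcal E(U)+2d\|U\|_\infty+d^2\log(1/\Delta).$$
This proves (24). ◇

In the Gaussian case a series and its dual have the same past–future information, since $\mathcal E(V)=\mathcal E(-V)$. For ARMA models this goes back to Finch (1960). The constraint $V\le\log f$ in (19) breaks the symmetry.

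Fractionally differenced white noise shows the effect clearly. When $d>0$, a departure from normality of $\Delta=d\log2$, or $d$ bits per observation, makes the infimum of the information zero. For the dual model, no finite $\Delta$ changes even the leading term of (23).

## 5. CONCLUDING REMARKS

McLeod's closing suggestion, that long-range dependence describes only the autocorrelations, is confirmed by Theorem 6 for the strongly persistent FARMA and FGN models. Their autocovariances belong to ergodic nondegenerate series whose entire past and future are as nearly independent as we please.

By Theorem 5, the same cannot be said of antipersistence. Among nondegenerate series it forces infinite information, and Gaussian fractionally differenced white noise has the smallest possible leading term. More generally, Theorems 2 and 3 show that the generalized variance keeps its meaning outside the Gaussian case once it is minimized over spectral minorants.

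Two questions are not settled here. For series with entropy rate $-\infty$, Lemma 2 gives only a necessary condition for finite information. It would also be interesting to know whether the lower bound $\{\frac12d^2-o(1)\}\log n$ holds for $d>0$ when the normalized aggregates are required to converge in distribution to FGN.

## REFERENCES

Adams, D.R. and Hedberg, L.I. (1996). *Function Spaces and Potential Theory*. Berlin: Springer.

Ando, T. (1979). Concavity of certain maps on positive definite matrices and applications to Hadamard products. *Linear Algebra and its Applications* 26, 203–241.

Aras, E. and Courtade, T.A. (2022). Entropy inequalities and Gaussian comparisons. arXiv:2206.14182.

Barron, A.R. (1986). Entropy and the central limit theorem. *Annals of Probability* 14, 336–342.

Bradley, R.C. (1980). On the strong mixing and weak Bernoulli conditions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 51, 49–54.

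Carlen, E.A. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis* 19, 373–405.

Ding, Y. and Xiang, X. (2016). An entropic characterization of long memory stationary process. arXiv:1604.05453.

Feutrill, A. and Roughan, M. (2021). Differential entropy rate characterisations of long range dependent processes. arXiv:2102.05306.

Finch, P.D. (1960). On the covariance determinants of autoregressive and moving average models. *Biometrika* 47, 194–196.

Fukushima, M., Oshima, Y. and Takeda, M. (2011). *Dirichlet Forms and Symmetric Markov Processes* (2nd edn). Berlin: De Gruyter.

Golinskii, B.L. and Ibragimov, I.A. (1971). On Szegő's limit theorem. *Mathematics of the USSR-Izvestiya* 5, 421–444.

Hosking, J.R.M. (1981). Fractional differencing. *Biometrika* 68, 165–176.

Ibragimov, I.A. and Rozanov, Y.A. (1978). *Gaussian Random Processes*. New York: Springer.

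Inoue, A. (2008). AR and MA representation of partial autocorrelation functions, with applications. *Probability Theory and Related Fields* 140, 523–551.

Johnson, O. (2004). A conditional entropy power inequality for dependent variables. *IEEE Transactions on Information Theory* 50, 1581–1583.

Li, L.M. (2006). Some notes on mutual information between past and future. *Journal of Time Series Analysis* 27, 309–322.

Lieb, E.H. (1990). Gaussian kernels have only Gaussian maximizers. *Inventiones Mathematicae* 102, 179–208.

McLeod, A.I. (1998). Hyperbolic decay time series. *Journal of Time Series Analysis* 19, 473–484.

Pinsker, M.S. (1964). *Information and Information Stability of Random Variables and Processes*. San Francisco: Holden-Day.

Simon, B. (2005). The sharp form of the strong Szegő theorem. *Contemporary Mathematics* 387, 253–275.

Yakowitz, S.J. and Heyde, C.C. (1997). Long-range dependency effects with implications for forecasting and queueing inference. Unpublished manuscript, as cited in McLeod (1998).

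Zamir, R. and Feder, M. (1993). A generalization of the entropy power inequality with applications. *IEEE Transactions on Information Theory* 39, 1723–1728.
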